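\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\itshape}
\spnewtheorem{exm}[thm]{Example}{\bfseries}{\rmfamily}

\newcommand{\FO}{\mathbf{FO}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\HL}{\mathbf{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dep}{\mathord{=}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rest}{\mathord{\upharpoonright}}

\begin{document}
\title{A gap theorem for intuitionistic negation in first-order team semantics}
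\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A gap theorem for intuitionistic negation}
\institute{}
\maketitle

\begin{abstract}
We study the intuitionistic negation $\phi\to\bot$ in first-order logics with lax team semantics and arbitrary first-order definable dependency atoms that hold in the empty team. Call an atom \emph{finitary} if it cannot hold of the union of an increasing sequence of relations on a countable set while failing for each of them. If all atoms are finitary, every sentence can be expressed with Henkin quantifiers, and is thus $\Delta^1_2$. Otherwise the logic is as strong as full second-order logic on the expansions of the standard model of arithmetic. For domain independent atoms we obtain a trichotomy with exact criteria: on these structures, the logic is equivalent to first-order logic, to Henkin quantifier logic, or to second-order logic. For such atoms we also determine, over all structures, when negation leaves the expressive power of sentences unchanged. Finally, inclusion logic with negation is equivalent to second-order logic on all structures, and on finite structures its negation depth $d\geq 1$ captures the $d$-th level of the polynomial hierarchy.
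\end{abstract}

\section{Introduction}

In the \emph{team semantics} of Hodges \cite{Hodges97}, a formula is satisfied by a set of assignments. This makes it possible to extend first-order logic with atoms that describe how the values of variables are related. Functional dependence gives V\"a\"an\"anen's dependence logic \cite{Van07}, whose sentences have the strength of existential second-order logic. Inclusion atoms give the weaker inclusion logic, which corresponds to a fixed point logic \cite{Galliani12,GH13}. More generally, every first-order property of relations can be turned into an atom, and one would like to read off the strength of the resulting logic from that property.

These logics are usually presented with negation in front of first-order formulas only. For the classical negation $\sim$ the reason is well understood. It turns dependence logic into full second-order logic \cite{KN11}, and it does so even if only constancy atoms are present \cite{Galliani16}. The intuitionistic implication $\to$ of \cite{AV09} also raises dependence logic to second-order logic \cite{Yang13}; see \cite{BY26,EK26} for recent work on conditionals. Yang \cite{Yang24} proposed to admit a more modest connective, the intuitionistic negation $\phi\to\bot$, and showed that several propositional team logics accommodate it well. She also observed that in the first-order case it has a price, since dependence logic with this negation can say that the domain is finite (see also the remarks in \cite{Yang19}). In this paper we ask how high the price is for an arbitrary set of atoms, and when it is zero.

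Two semantic clauses have to be kept apart here. A team satisfies $\phi\to\bot$ if none of its nonempty subteams satisfies $\phi$. The clause used in \cite{Yang24} tests only the singleton subteams. For downward closed $\phi$ the two agree. The singleton clause is closely related to Hodges' flattening operator, and its effect on dependence logic is essentially known: Figueira, Gor\'in and Grimson \cite{FGG14} proved that independence-friendly logic with flattening is equivalent to first-order logic with Henkin quantifiers. We call the latter \emph{Henkin logic}. It is contained in $\Delta^1_2$ \cite{Enderton70}.

Without downward closure the two clauses differ, already in the propositional case. No singleton satisfies $\top\subseteq p\wedge\bot\subseteq p$, yet $(\top\subseteq p\wedge\bot\subseteq p)\to\bot$ says that $p$ is constant. By Yang's theorem on dependence and inclusion atoms \cite{Yang24}, propositional inclusion logic with $\phi\to\bot$ therefore defines every team property that contains the empty team. From now on $\neg\phi$ always stands for $\phi\to\bot$. We write $\FO(\DD,\neg)$ for the logic with this negation and a set $\DD$ of first-order definable atoms, all of which hold in the empty team.

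In Section 3 we prove that there is a gap. If the atoms in $\DD$ satisfy a simple condition on unions of chains, then $\FO(\DD,\neg)$ is contained in Henkin logic. If one of them does not, then $\FO(\DD,\neg)$ is equivalent to second-order logic on \emph{arithmetic structures}, that is, on expansions of $(\NN,+,\times)$. Over all structures, then, a logic of this form either lies within $\Delta^1_2$ or lies within no level of the second-order hierarchy. The known translations of second-order logic into team logics \cite{EK26,KN11,Yang13} represent a function by a team that is functional and total. The failure of the chain condition directly gives us only a way to say that a variable has infinitely many values. We show that this suffices, by representing functions as branches of trees and applying K\"onig's lemma.

In Section 4 we complete the classification for domain independent atoms. Negation is harmless in exactly two situations: either all atoms are definable from constancy atoms, or all atoms depend only on which equality types occur in the team. In all remaining cases that satisfy the chain condition, the logic is equivalent to Henkin logic on arithmetic structures. The closest earlier work is Galliani's study of \emph{strongly first-order} atoms, which leave the sentences of the negation-free logic first-order. He showed that a downward closed, domain independent atom is strongly first-order iff it is definable from constancy atoms \cite{Galliani19}. He also treated the case in which the classical negations of the atoms are added \cite{Galliani21}, and unions of chains play a role in that work too. In our setting negation can be nested freely, and we also identify the logic that results when it is not first-order.

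In Section 5 we return to the two standard logics. Inclusion logic with negation is equivalent to second-order logic on all structures. Adding the same connective to both logics thus reverses the order between inclusion logic and dependence logic. On finite structures, negation depth $d\geq1$ in inclusion logic captures $\Sigma^p_d$, whereas dependence logic with negation and a sort of numbers captures $\Theta^p_2$. Section 6 lists some questions that remain.

\section{Preliminaries}

Vocabularies are finite, and we use the same letter for a structure and its nonempty domain. A \emph{dependency} $D$ of arity $k\geq 1$ is given by a first-order sentence $\delta(R)$, in which the $k$-ary relation symbol $R$ is the only non-logical symbol, and which is true whenever $R$ is empty. We put
\[D_M=\{R\subseteq M^k:(M,R)\models\delta\}\]
and call the elements of $D_M$ the \emph{members} of $D$. The dependency is \emph{downward closed} if every $D_M$ is closed under subsets. It is \emph{domain independent} if $R\in D_M\iff R\in D_N$ whenever $R\subseteq M^k\cap N^k$.

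For a set $\DD$ of dependencies, the formulas of $\FO(\DD,\neg)$ are given by
\[\phi::=\lambda\mid D\bar x\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists x\phi\mid\forall x\phi\]
where $\lambda$ is a first-order atomic formula and $D\in\DD$. The fragment in which $\neg$ is applied to first-order formulas only is denoted by $\FO(\DD)$. A \emph{team} $X$ over $M$ is a set of assignments with a common domain, and $X(\bar x)=\{s(\bar x):s\in X\}$. We use lax semantics and leave $M$ implicit:
\begin{itemize}
\item $X\models\lambda$ ~~iff~~ $s\models\lambda$ for all $s\in X$;
\item $X\models D\bar x$ ~~iff~~ $X(\bar x)\in D_M$;
\item $X\models\neg\phi$ ~~iff~~ $Y\not\models\phi$ for all nonempty $Y\subseteq X$;
\item $X\models\phi\wedge\psi$ ~~iff~~ $X\models\phi$ and $X\models\psi$;
\item $X\models\phi\vee\psi$ ~~iff~~ $X=Y\cup Z$ for some $Y\models\phi$ and $Z\models\psi$;
\item $X\models\exists x\phi$ ~~iff~~ $\{s(a/x):s\in X,a\in F(s)\}\models\phi$ for some $F:X\to\wp(M)\setminus\{\emptyset\}$;
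\item $X\models\forall x\phi$ ~~iff~~ $\{s(a/x):s\in X,a\in M\}\models\phi$.
\end{itemize}
A sentence is true if it holds in the team $\{\emptyset\}$. The usual inductions show that every formula holds in the empty team and is \emph{local}, meaning that only the restriction of the team to the free variables matters. First-order formulas are \emph{flat}: they hold in a team iff they hold in all its singleton subteams, where their meaning is the classical one. Every formula $\neg\phi$ is downward closed, and it is flat if $\phi$ is downward closed.

The dependence atom $\dep(\bar x,y)$ says that assignments agreeing on $\bar x$ agree on $y$. The constancy atom $\dep(y)$ is the case of empty $\bar x$. The inclusion atom $\bar x\subseteq\bar y$ says that $X(\bar x)\subseteq X(\bar y)$. The logics $\FO(\dep(\cdot),\neg)$ and $\FO(\subseteq,\neg)$ have dependence and inclusion atoms, respectively, of all arities.

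We need two abbreviations. For first-order $\alpha$, the formula $\alpha\hookrightarrow\phi:=\neg\alpha\vee(\alpha\wedge\phi)$ holds in $X$ iff $\{s\in X:s\models\alpha\}\models\phi$. For first-order $\alpha(\bar x,\bar z)$, where $\bar z$ is a tuple of fresh variables matching the arity of $D$, put $D[\alpha]:=\forall\bar z(\alpha\hookrightarrow D\bar z)$. Then
\begin{equation}\label{eq:union}
X\models D[\alpha]\iff\bigcup_{s\in X}\{\bar b:M\models\alpha(s(\bar x),\bar b)\}\in D_M.
\end{equation}

We write $\mathsf L\leq\mathsf L'$ if every sentence of $\mathsf L$ is equivalent to one of $\mathsf L'$, and $\mathsf L\equiv\mathsf L'$ if also the converse holds. Unless a class of structures is named, this refers to all structures. Writing out the semantic clauses shows that $\FO(\DD)\leq\Sigma^1_1$ and $\FO(\DD,\neg)\leq\SO$, where $\SO$ is second-order logic.

\emph{Henkin logic} $\HL$ is obtained by adding the following formation rule to those of first-order logic. If $\theta(\bar S,P_1,\dots,P_m,\bar x)$ is first-order and $\eta_1,\dots,\eta_m$ are $\HL$-formulas in which the relation variables $\bar S$ do not occur, then
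\[\exists\bar S\,\theta(\bar S,\eta_1,\dots,\eta_m,\bar x)\]
is an $\HL$-formula. By the theorem of Enderton and Walkoe \cite{Enderton70,Walkoe70}, this is equivalent to the usual definition with partially ordered quantifiers. Every $\HL$-sentence is equivalent both to a $\Sigma^1_2$ and to a $\Pi^1_2$ sentence \cite{Enderton70}. The next proposition is essentially due to \cite{FGG14}.

\begin{prop}\label{prop:henkin}
$\HL\leq\FO(\dep(\cdot),\neg)$.
\end{prop}
\begin{proof}
By induction we assign to each $\HL$-formula $\eta$ a flat formula $\eta^\circ$ such that $\{s\}\models\eta^\circ$ iff $s\models\eta$. The translation commutes with the first-order connectives and quantifiers. For $\exists\bar S\,\theta(\bar S,\eta_1,\dots,\eta_m,\bar x)$, regard $\bar x$ as constants and translate $\exists\bar S\,\theta(\bar S,\bar P,\bar x)$ into a sentence of dependence logic \cite{Van07}. Turn $\bar x$ back into free variables, and replace each $P_j\bar t$ by the flat formula $\exists\bar y(\bar y=\bar t\wedge\eta_j^\circ(\bar y))$. The result $\chi$ is downward closed and correct on singletons, so $\neg\neg\chi$ is as required.
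\qed\end{proof}

An \emph{arithmetic structure} is any expansion of $(\NN,+,\times)$. A relation is \emph{arithmetical} if it is first-order definable in $(\NN,+,\times)$, and a family $(A_i)_{i\in\NN}$ of relations is arithmetical if $\{(i,\bar a):\bar a\in A_i\}$ is. We identify numbers with finite sequences of numbers through a recursive bijection. We write $|\sigma|$ for length, $\sqsubseteq$ for the initial segment relation, and $f\rest n$ for the initial segment of $f$ of length $n$. The following results are classical; see \cite{Kleene52,Rogers67}.

\begin{fact}\label{fact}
\begin{enumerate}[(i)]
\item A recursive first-order theory in a finite relational vocabulary that has an infinite model has a model with domain $\NN$ and arithmetical relations.
\item Every second-order sentence is equivalent on arithmetic structures to one of the form
\[\exists f_1\,Q_2f_2\dots Q_rf_r\,\forall n\,\theta(f_1\rest n,\dots,f_r\rest n),\]
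where $Q_i\in\{\exists,\forall\}$, the $f_i$ range over $\NN^\NN$, and $\theta$ is first-order.
\item For every $n\geq 1$, some $\Pi^1_n$ set of natural numbers is not $\Sigma^1_n$.
\end{enumerate}
\end{fact}

\section{Unions of chains and the gap theorem}

The dividing line is the following condition.

\begin{defn}
A dependency $D$ is \emph{finitary} if for all relations $R_0\subseteq R_1\subseteq\cdots$ on $\NN$ with $\bigcup_nR_n\in D_\NN$, some $R_n$ is in $D_\NN$.
\end{defn}

In that case all but finitely many $R_n$ are in $D_\NN$, since every infinite subsequence has the same union. Downward closed dependencies are finitary, and so is the non-constancy atom $|R|\neq1$. The inclusion atom $x\subseteq y$ is not, as the relations $R_n=\{(i+1,i):i\leq n\}$ show. Neither is the totality atom, which says that $R$ is empty or the whole domain.

\subsection{The finitary case}

We show that with finitary atoms, negation only needs to inspect subteams of bounded size.

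\begin{lem}\label{lem:bound}
Let $D^1,\dots,D^m$ be finitary. There is a number $\ell$ with the following property. Suppose that $I\neq\emptyset$ and that $A^j_i$ ($i\in I$, $1\leq j\leq m$) are relations on a set $M$ with $\bigcup_{i\in I}A^j_i\in D^j_M$ for all $j$. Then there is a nonempty $J\subseteq I$ with $|J|\leq\ell$ such that $\bigcup_{i\in J}A^j_i\in D^j_M$ for all $j$.
\end{lem}
\begin{proof}
Regard $(M,I,A^1,\dots,A^m)$ as a two-sorted structure. The hypothesis is a first-order statement about this structure, and so is the failure of the conclusion for each fixed $\ell$. Suppose that no $\ell$ works. By the compactness and L\"owenheim--Skolem theorems, there is a countable structure that satisfies the hypothesis and in which no finite nonempty $J$ works. Write $I=\{i_0,i_1,\dots\}$ and $R^j_n=A^j_{i_0}\cup\dots\cup A^j_{i_n}$. For each $j$ we have $R^j_n\in D^j_M$ for all large $n$, either because $M$ is finite or because $D^j$ is finitary. Thus $J=\{i_0,\dots,i_n\}$ works for large $n$, a contradiction.
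\qed\end{proof}

Call an occurrence of a subformula of $\phi$ \emph{outer} if it is not in the scope of a negation. The outer atomic formulas, dependency atoms and negations are the \emph{leaves} of $\phi$. Assume that the bound variables of $\phi$ are distinct and outside the domain of $X$. Then $X\models\phi$ iff there is a \emph{witness}, by which we mean a team $X_\psi$ for each outer $\psi$ such that:
\begin{itemize}
\item $X_\phi=X$, ~$X_{\psi\wedge\chi}=X_\psi=X_\chi$, ~and~ $X_{\psi\vee\chi}=X_\psi\cup X_\chi$;
\item $X_{\exists y\psi}$ is obtained from $X_\psi$ by deleting the variable $y$;
\item $X_\psi$ consists of all extensions to $y$ of the assignments in $X_{\forall y\psi}$;
\item $X_\psi\models\psi$ for every leaf $\psi$.
\end{itemize}

\begin{lem}\label{lem:small}
Let all dependencies in $\DD$ be finitary. For every $\phi\in\FO(\DD,\neg)$ there is $\ell$ such that, in every structure, each nonempty team satisfying $\phi$ has a nonempty subteam of size at most $\ell$ satisfying $\phi$.
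\end{lem}
\begin{proof}
Let $\psi_j=D^j\bar x_j$ ($1\leq j\leq m$) be the outer dependency atoms of $\phi$, and take $\ell$ from Lemma~\ref{lem:bound}. Fix a witness for $X\models\phi$, where $X\neq\emptyset$. For $Y\subseteq X$, let $Y_\psi$ consist of those assignments in $X_\psi$ that extend an assignment in $Y$. The teams $Y_\psi$ meet the first three conditions on a witness for $Y\models\phi$. They also satisfy the leaves that are first-order atoms or negations, as these are downward closed. Finally,
\[Y_{\psi_j}(\bar x_j)=\bigcup_{s\in Y}A^j_s,\quad\text{where }A^j_s=\{s\}_{\psi_j}(\bar x_j).\]
By Lemma~\ref{lem:bound} with $I=X$, there is a nonempty $Y$ of size at most $\ell$ for which the remaining leaves are satisfied as well.
\qed\end{proof}

\begin{thm}\label{thm:finitary}
If all dependencies in $\DD$ are finitary, then $\FO(\DD,\neg)\leq\HL$.
\end{thm}
\begin{proof}
We show by induction on the nesting of negations that for each $\phi(\bar x)$, the condition $X\models\phi$ is expressed in $(M,X(\bar x))$ by a sentence
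\[\phi^*(R)=\exists\bar S\,\theta(R,\bar S,\eta_1,\dots,\eta_m),\]
where $\theta$ is first-order and the $\eta_j$ are $\HL$-formulas in the vocabulary of $M$. The relations $\bar S$ stand for the teams of a witness. All conditions on a witness are first-order, except those for leaves of the form $\neg\psi(\bar y)$.

For such a leaf, take $\ell$ from Lemma~\ref{lem:small} for $\psi$. Let $\eta(\bar y_1,\dots,\bar y_\ell)$ be obtained from $\psi^*(R)$ by replacing each $R\bar t$ with $\bigvee_{i\leq\ell}\bar t=\bar y_i$. This is an $\HL$-formula in the vocabulary of $M$. By Lemma~\ref{lem:small}, a team $Z$ satisfies $\neg\psi$ iff $\eta(\bar b_1,\dots,\bar b_\ell)$ fails for all $\bar b_1,\dots,\bar b_\ell\in Z(\bar y)$. This condition is first-order in $\eta$ and $Z(\bar y)$, which completes the induction. If $\phi$ is a sentence, then $R$ is nullary, and replacing it by $\top$ turns $\phi^*$ into an $\HL$-sentence.
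\qed\end{proof}

Had we defined negation by the singleton clause, the same proof with $\ell=1$ would apply to every set of dependencies.

\subsection{The non-finitary case}

In this subsection we fix a dependency $D\in\DD$ that is not finitary, and we work in arithmetic structures. The formulas that we construct do not depend on the structure.

\begin{lem}\label{lem:inf}
There is a formula $\Inf(y)$ that holds in a nonempty team $X$ iff $X(y)$ is infinite.
\end{lem}
\begin{proof}
Consider the following first-order statement about a family $(A_i)$ of relations, indexed by the elements of the domain: any two $A_i$ are comparable under inclusion, none is a member of $D$, and their union is a member. It has a model with domain $\NN$, and hence an arithmetical one by Fact~\ref{fact}(i). Put $S_n=A_0\cup\dots\cup A_n$. This is an arithmetical increasing sequence of non-members whose union is a member. By (\ref{eq:union}), we can take $\Inf(y):=D[\bar z\in S_y]$.
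\qed\end{proof}

Note that $\neg\Inf(y)$ says that $X(y)$ is finite. Call a set of finite sequences \emph{thin} if, for each $n$, its elements have only finitely many initial segments of length $n$ altogether. The formula
\[\Thin(\tau):=\forall\rho\,\forall n\Big((\rho\sqsubseteq\tau\wedge|\rho|=n)\hookrightarrow\neg\big(\neg\Inf(n)\wedge\Inf(\rho)\big)\Big)\]
says that $X(\tau)$ is thin, since it forbids infinitely many initial segments that have only finitely many lengths among them.

For $r\geq1$, an \emph{$r$-node} is a tuple $\bar\sigma=(\sigma_1,\dots,\sigma_r)$ of finite sequences of equal length. Its initial segments are the nodes $\bar\sigma\rest n=(\sigma_1\rest n,\dots,\sigma_r\rest n)$, and similarly for $\bar f\in(\NN^\NN)^r$. We call $\bar f$ a \emph{branch} of a set of nodes if every $\bar f\rest n$ is an initial segment of some node in the set.

\begin{defn}
A formula $\phi(\bar\sigma)$ \emph{represents} $P\subseteq(\NN^\NN)^r$ if the following hold for every team $X$ such that $X(\bar\sigma)$ consists of $r$-nodes:
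\begin{enumerate}[(a)]
\item if $X\models\phi$, then every branch of $X(\bar\sigma)$ is in $P$;
\item if $\bar f\in P$ and all nodes in $X(\bar\sigma)$ are initial segments of $\bar f$, then $X\models\phi$.
\end{enumerate}
\end{defn}

These conditions leave the truth value of $\phi$ open on many teams. They are chosen so that negation turns each into the other.

\begin{lem}\label{lem:rep}
\begin{enumerate}[(i)]
\item For first-order $\theta$, the formula $\forall n\leq|\sigma_1|\;\theta(\bar\sigma\rest n)$ represents $\{\bar f:\forall n\,\theta(\bar f\rest n)\}$.
\item If $\phi$ represents $P$, then the complement of $P$ is represented by
\[\forall\bar\rho\,\Big(\bar\rho\sqsubseteq\bar\sigma\hookrightarrow\neg\big(\Inf(\rho_1)\wedge\phi(\bar\rho)\big)\Big).\]
\item If $\phi(\bar\sigma,\tau)$ represents $P\subseteq(\NN^\NN)^{r+1}$, then $\{\bar f:\exists g\,(\bar f,g)\in P\}$ is represented by
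\[\exists\tau\,\big(|\tau|=|\sigma_1|\wedge\Thin(\tau)\wedge\phi(\bar\sigma,\tau)\big).\]
\end{enumerate}
\end{lem}
\begin{proof}
Item (i) follows from flatness.

(ii) Let $X'$ be the team of all extensions of assignments in $X$ in which $\bar\rho$ is an initial segment of the node $\bar\sigma$. The formula says that no nonempty subteam of $X'$ satisfies $\Inf(\rho_1)\wedge\phi(\bar\rho)$.

For (a), suppose that $X(\bar\sigma)$ has a branch $\bar f\in P$. Let $Y\subseteq X'$ consist of the assignments in which $\bar\rho$ is an initial segment of $\bar f$. Then $Y(\rho_1)$ is infinite, and $Y\models\phi(\bar\rho)$ by (b) for $\phi$. So $X$ does not satisfy the formula.

For (b), suppose that all nodes in $X(\bar\sigma)$ are initial segments of some $\bar f\notin P$. If a nonempty $Y\subseteq X'$ satisfies $\Inf(\rho_1)$, then $Y(\bar\rho)$ contains arbitrarily long initial segments of $\bar f$, so $\bar f$ is a branch of it. By (a) for $\phi$, we get $Y\not\models\phi(\bar\rho)$.

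(iii) For (b), choose $g$ with $(\bar f,g)\in P$ and give $\tau$ the value $g\rest|\sigma_1|$ in each assignment. The set of these values is thin, and $\phi$ holds by (b) for $\phi$.

For (a), let $X'$ be a team witnessing the existential quantifier, and let $\bar f$ be a branch of $X(\bar\sigma)$. Consider
\[T=\{s(\tau)\rest n:\ s\in X',\ n\in\NN,\ \bar f\rest n\sqsubseteq s(\bar\sigma)\}.\]
This set is closed under initial segments. It has elements of every length because $\bar f$ is a branch, and only finitely many of each length because $X'(\tau)$ is thin. By K\"onig's lemma there is $g$ with $g\rest n\in T$ for all $n$. Then $(\bar f,g)$ is a branch of $X'(\bar\sigma\tau)$, and $(\bar f,g)\in P$ by (a) for $\phi$.
\qed\end{proof}

\begin{thm}\label{thm:wild}
If some dependency in $\DD$ is not finitary, then $\FO(\DD,\neg)\equiv\SO$ on arithmetic structures.
\end{thm}
\begin{proof}
By Fact~\ref{fact}(ii), a second-order sentence says that a certain set $P\subseteq\NN^\NN$ is nonempty, where $P$ is obtained from a set as in Lemma~\ref{lem:rep}(i) by complements and projections. The lemma gives a formula $\phi(\sigma)$ that represents $P$ in every arithmetic structure. We claim that $P\neq\emptyset$ is expressed by
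\[\exists\sigma\,\big(\Inf(\sigma)\wedge\Thin(\sigma)\wedge\phi(\sigma)\big).\]
If $f\in P$, let $\sigma$ range over all initial segments of $f$ and use (b). Conversely, an infinite thin set of sequences has a branch by K\"onig's lemma, and this branch is in $P$ by (a).
\qed\end{proof}

Together the two cases give a statement about all structures.

\begin{thm}[Gap]\label{thm:gap}
For every set $\DD$ of dependencies, the following are equivalent:
\begin{enumerate}[(i)]
\item all dependencies in $\DD$ are finitary;
\item $\FO(\DD,\neg)\leq\HL$;
\item $\FO(\DD,\neg)\leq\Sigma^1_n$ for some $n$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:finitary} and $\HL\leq\Sigma^1_2$ lead from (i) to (ii) and (iii). If (i) fails, then by Theorem~\ref{thm:wild} every $\Pi^1_n$ set of numbers has the form $\{c:(\NN,+,\times,c)\models\phi\}$ for a sentence $\phi\in\FO(\DD,\neg)$. Hence (iii) fails by Fact~\ref{fact}(iii).
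\qed\end{proof}

The side of the gap on which a logic falls is not determined by its strength without negation. Totality atoms alone add nothing to first-order sentences \cite{Galliani15} and fall on the upper side, while dependence atoms fall on the lower side.

\begin{exm}\label{ex:finite}
Theorem~\ref{thm:wild} does not extend to all structures. Let $D$ say that $R$ is not a strict linear order of its field with a greatest element and no least element. The orders on the sets $\{i\in\mathbb Z:i\leq n\}$ show that $D$ is not finitary. But every finite relation is a member of $D$, so $\FO(\{D\},\neg)\equiv\FO$ on finite structures.
\end{exm}

\section{Domain independent dependencies and the trichotomy}

Throughout this section, all dependencies are domain independent, and we write $R\in D$ without naming a domain. The \emph{equality type} of a tuple records which of its entries are equal.

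\begin{defn}
A dependency $D$ is \emph{parametric} if there is a first-order formula $\theta(\bar u,\bar x)$ in the empty vocabulary such that for all relations $R$ on $\NN$,
\[R\in D\iff(\NN,R)\models\exists\bar u\,\forall\bar x\,(R\bar x\to\theta(\bar u,\bar x)).\]
It is a \emph{pattern dependency} if membership of $R$ in $D$ depends only on the set of equality types of the tuples in $R$.
\end{defn}

Thus a parametric atom is expressed on $\NN$ by $\exists\bar u(\bigwedge_i\dep(u_i)\wedge\theta)$. The constancy atom is parametric. The atom ``the team is empty or $x=y$ holds for some assignment'' is a pattern dependency. Dependencies of both kinds are finitary.

\begin{prop}\label{prop:fo}
If all dependencies in $\DD$ are parametric, or all are pattern dependencies, then $\FO(\DD,\neg)\equiv\FO$.
\end{prop}
\begin{proof}
In the first case we extend Galliani's argument for constancy logic \cite{Galliani12}. Fix a sentence. By the L\"owenheim--Skolem and compactness theorems, the equivalences defining its atoms hold on all domains whose size exceeds some finite bound. On such domains each subformula $\phi$ has a first-order $\theta_\phi(\bar u,\bar x)$ such that
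\[X\models\phi\iff\text{there is $\bar a$ such that $\theta_\phi(\bar a,s(\bar x))$ holds for all $s\in X$.}\]
Indeed, the map $\phi\mapsto\theta_\phi$ commutes with $\wedge$, $\vee$, $\exists$ and $\forall$ if the parameters are kept disjoint. Since the displayed condition is downward closed, we can put $\theta_{\neg\phi}=\neg\exists\bar u\,\theta_\phi$. The structures below the bound form finitely many isomorphism classes, each of which is first-order definable.

In the second case we use the classical negation, defined by $X\models{\sim}\phi$ iff $X\not\models\phi$. A pattern atom can be built from first-order formulas with $\wedge$ and $\sim$. Moreover, $\neg\phi$ is equivalent to ${\sim}((\phi\wedge{\sim}\bot)\vee\top)$. It remains to apply Galliani's theorem that every sentence of first-order logic with $\sim$ and without dependency atoms is equivalent to a first-order sentence \cite{Galliani16}.
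\qed\end{proof}

We now show that in all other finitary cases, dependence atoms are definable on arithmetic structures.

\subsection{The downward closed case}

By \cite{Galliani19}, a downward closed dependency that is not definable from constancy atoms leads beyond first-order logic. We need the following more specific conclusion.

\begin{lem}\label{lem:down}
If $D$ is downward closed and not parametric, then all dependence atoms are definable in $\FO(\{D\})$ on arithmetic structures.
\end{lem}
\begin{proof}
First, there is $\ell$ such that every non-member contains a non-member with at most $\ell$ tuples. Otherwise compactness gives a non-member $R$ all of whose finite subsets are members. Compactness, applied to $\delta$ together with the atomic facts and inequalities true in $R$, then shows that $R$ is contained in a member on a larger domain. This contradicts downward closure and domain independence.

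For a relation $R$ on $\NN$ and a finite $U\subseteq\NN$, let $\cl_U(R)$ be the union of the images of $R$ under all permutations of $\NN$ that fix $U$ pointwise. This relation is definable by a quantifier-free equality formula with parameters from $U$. For $U$ of a given size, it is also uniformly first-order definable from $R$ and $U$.

Suppose that for some $m$, each $R\in D_\NN$ has $\cl_U(R)\in D$ for some $U$ with $|U|\leq m$. Let $\theta_1(\bar u,\bar x),\dots,\theta_p(\bar u,\bar x)$ list, up to equivalence, the quantifier-free equality formulas with $m$ parameters $\bar u$. Let $\theta(\bar u,v_0,\dots,v_p,\bar x)$ say that there is a least $j\geq1$ with $v_j=v_0$, that the relation $\theta_j(\bar u,\cdot)$ satisfies $\delta$, and that $\theta_j(\bar u,\bar x)$ holds. Then $\theta$ shows that $D$ is parametric, contrary to assumption.

By the compactness and L\"owenheim--Skolem theorems, there is therefore $R\in D_\NN$ with $\cl_U(R)\notin D$ for every finite $U$. Every member containing $R$ has the same property. By the first paragraph and Zorn's lemma, we may assume that $R$ is maximal in $D_\NN$.

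For each finite $U$ we have $\cl_U(R)\neq R$. So there are tuples $t\in R$ and $t'\notin R$ such that a permutation fixing $U$ pointwise maps $t'$ to $t$. By maximality, there is $F\subseteq R$ with $|F|<\ell$ and $F\cup\{t'\}\notin D$. Choose such triples $(t_i,t_i',F_i)$ for $i=0,1,\dots$, each time taking as $U$ the set of all elements of the earlier triples. Let $E_i$ be the set of elements of the $i$-th triple.

The sets $E_i$ have bounded size. By the $\Delta$-system lemma we can pass to an infinite subsequence in which $E_i\cap E_j$ is the same set $C$ for all $i\neq j$. After we discard the first triple, $C$ is contained in each of the sets $U$ that were used. Hence for each $i$ there is a permutation $\pi_i$ of $E_i$ that fixes $C$ pointwise and maps $t_i'$ to $t_i$. Put $A(i,0)=F_i$ and $A(i,1)=\{t_i'\}$. We claim that for all $Z\subseteq\NN\times\{0,1\}$,
\begin{equation}\label{eq:pf}
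\bigcup_{(i,c)\in Z}A(i,c)\in D\iff Z\text{ is a partial function.}
\end{equation}
If $Z$ contains $(i,0)$ and $(i,1)$, the union contains the non-member $F_i\cup\{t_i'\}$. If $Z$ is a partial function, apply all $\pi_i$ with $(i,1)\in Z$ simultaneously. This is possible because the sets $E_i\setminus C$ are disjoint, and it maps the union isomorphically onto a subset of $R$. So (\ref{eq:pf}) holds.

Infinitely many of the finite structures $(E_i,F_i,t_i')$ are isomorphic over $C$. Keep only these, and rename the elements so that $C$ and the sets $E_i\setminus C$ are consecutive intervals, with the isomorphisms given by shifts. By domain independence (\ref{eq:pf}) still holds, and the family $A$ is now recursive. Using a coding $\langle\cdot\rangle$ of tuples, consider
\[D\Big[\exists j\,\big((y=j\wedge\bar z\in A(\langle\bar x,j\rangle,1))\vee(y\neq j\wedge\bar z\in A(\langle\bar x,j\rangle,0))\big)\Big].\]
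By (\ref{eq:union}) and (\ref{eq:pf}), this formula says that for every $j$, the value of $\bar x$ determines whether $y=j$. It is thus equivalent to $\dep(\bar x,y)$.
\qed\end{proof}

\subsection{Dependencies without downward closure}

Here our first aim is to define constancy. Call a family $(A_i)_{i\in\NN}$ of countable relations \emph{separating} for $D$ if
\[A_i\in D\iff A_i\cup A_j\notin D\qquad\text{for all }i\neq j.\]
In a separating family either all $A_i$ are members or none is. By domain independence, we may always assume that the $A_i$ are relations on $\NN$.

\begin{lem}\label{lem:glue}
If $D$ is not a pattern dependency, then it has a separating family.
\end{lem}
\begin{proof}
Suppose that there is no separating family. By the L\"owenheim--Skolem theorem it suffices to show that membership of a countable relation depends only on its equality types. All relations below are countable. Write $P\approx Q$ if both or neither of $P,Q$ are members. Write $P+Q$ for the union of copies of $P$ and $Q$ with disjoint fields, and $nP$ and $\omega P$ for the sums of $n$ and of $\aleph_0$ copies of $P$. Our assumption implies:
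\begin{equation}\label{eq:principle}
\text{if $A_i\cong P$ and $A_i\cup A_j\cong Q$ for all $i\neq j$, then $P\approx Q$.}
\end{equation}
We regard a relation as a structure on its field. Let $q$ be at least the quantifier rank of $\delta$ and the arity of $D$, and let $\equiv_q$ be equivalence up to quantifier rank $q$. By the usual Ehrenfeucht--Fra\"iss\'e arguments, $\equiv_q$ is preserved under sums, and $nP\equiv_q\omega P$ for $n\geq q$.

We apply (\ref{eq:principle}) to three families. Disjoint copies of $P$ give $P\approx2P$. By iteration,
\begin{equation}\label{eq:a}
P\approx2^qP\approx\omega P.
\end{equation}

Next, let $P\subseteq Q$ and let $C$ be arbitrary. Take $C$ and copies $B_h$ of $\omega Q$ ($h\in\NN$) with pairwise disjoint fields, and let $B'_h\subseteq B_h$ be the corresponding copy of $\omega P$. The family $A_i=C\cup B_i'\cup\bigcup_{h\neq i}B_h$ gives
\begin{equation}\label{eq:b}
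C+\omega Q+\omega P\approx C+\omega Q.
\end{equation}

Finally, let $Q=P\cup P'$ and $C'=C+\omega P+\omega P'$. Take $C'$ and copies $B_{ij}$ of $\omega Q$ ($i<j$) with pairwise disjoint fields. Write $B_{ij}=P_{ij}\cup P'_{ij}$ with $P_{ij}\cong\omega P$ and $P'_{ij}\cong\omega P'$, and put
\[A_i=C'\cup\bigcup_{j>i}P_{ij}\cup\bigcup_{j<i}P'_{ji}.\]
Then $A_i\cong C'$. For $i<j$, the only block to which both $A_i$ and $A_j$ contribute is $B_{ij}$, so $A_i\cup A_j\cong C'+\omega Q$. Hence $C'\approx C'+\omega Q$. Two applications of (\ref{eq:b}) now yield
\begin{equation}\label{eq:c}
C+\omega P+\omega P'\approx C+\omega(P\cup P').
\end{equation}

Write $P\simeq P'$ if $C+\omega P\approx C+\omega P'$ for all $C$. This is an equivalence relation that contains isomorphism, is compatible with $+$, and satisfies $P+P\simeq P$. By (\ref{eq:c}), also $P+P'\simeq P\cup P'$. A finite relation is therefore equivalent to the sum of its singletons. It follows that finite relations with the same equality types are equivalent.

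Now let $R\neq\emptyset$ have the set $T$ of equality types, and let $F\subseteq R$ be finite with the same types. Let $K$ consist of all tuples with type in $T$ over a countably infinite set containing the field of $R$. Define $K_q$ in the same way over a set with $q$ elements. Since $K\equiv_qK_q$, we have $K\simeq K_q\simeq F$. Thus
\[R=R\cup F\simeq R+F\simeq R+K\simeq R\cup K=K.\]
With (\ref{eq:a}) we obtain $R\approx\omega R\approx\omega K$, and the isomorphism type of $\omega K$ depends only on $T$.
\qed\end{proof}

\begin{lem}\label{lem:const}
If $D$ is finitary and has a separating family, then $\dep(y)$ is definable in $\FO(\{D\},\neg)$ on arithmetic structures.
\end{lem}
\begin{proof}
Suppose first that there is a separating family of non-members. This is a first-order property of the family, so by Fact~\ref{fact}(i) there is an arithmetical such family $(A_i)$. The formula $D[\bar z\in A_y]$ fails when $y$ has exactly one value and holds when $y$ has exactly two. Hence $\neg D[\bar z\in A_y]$ defines $\dep(y)$.

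Suppose now that every separating family consists of members, and fix one. We claim that for each $n\geq2$ it has an infinite subfamily in which all unions of at least $2$ and at most $n$ relations are non-members. For $n=2$ this is the definition. Given such a subfamily for $n$, use Ramsey's theorem to pass to an infinite subfamily $(A_i)$ in which either all or none of the unions of $n+1$ relations are members. In the former case,
\[B_i=A_0\cup\dots\cup A_{n-2}\cup A_{n-1+i}\qquad(i\in\NN)\]
would be a separating family of non-members. So the latter case holds, and the claim follows.

By compactness and Fact~\ref{fact}(i), there is an arithmetical family $(A_i)$ of members in which every finite union with at least two indices is a non-member. As $D$ is finitary, the infinite unions are non-members too. Hence $D[\bar z\in A_y]$ defines $\dep(y)$.
\qed\end{proof}

\begin{lem}\label{lem:dep}
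Suppose that some $D\in\DD$ is not downward closed, and that $\dep(y)$ is definable in $\FO(\DD,\neg)$ on arithmetic structures. Then so are all dependence atoms.
\end{lem}
\begin{proof}
By domain independence and Fact~\ref{fact}(i), there are arithmetical relations $R_0\subseteq R_1$ with $R_0\notin D$ and $R_1\in D$. For first-order $\beta$, put
\[\mathsf E\beta:=D[\bar z\in R_0\vee(\beta\wedge\bar z\in R_1)].\]
By (\ref{eq:union}), a nonempty team satisfies $\mathsf E\beta$ iff one of its assignments satisfies $\beta$. Consequently
\[\neg\Big(\bigwedge_i\dep(x_i)\wedge\exists u\,\big(\dep(u)\wedge\mathsf E(y=u)\wedge\mathsf E(y\neq u)\big)\Big)\]
says that there is no subteam in which $\bar x$ is constant and $y$ is not. This is $\dep(\bar x,y)$.
\qed\end{proof}

\begin{thm}[Trichotomy]\label{thm:tri}
Let $\DD$ be a set of domain independent dependencies. Exactly one of the following cases applies.
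\begin{enumerate}[(i)]
\item All dependencies in $\DD$ are parametric, or all are pattern dependencies. Then $\FO(\DD,\neg)\equiv\FO$ on all structures.
\item All dependencies in $\DD$ are finitary, but the condition in (i) fails. Then $\FO(\DD,\neg)\leq\HL$ on all structures, and $\FO(\DD,\neg)\equiv\HL$ on arithmetic structures.
\item Some dependency in $\DD$ is not finitary. Then $\FO(\DD,\neg)\equiv\SO$ on arithmetic structures.
\end{enumerate}
\end{thm}
\begin{proof}
In view of Proposition~\ref{prop:fo} and Theorems~\ref{thm:finitary} and~\ref{thm:wild}, only the lower bound in (ii) remains. By Proposition~\ref{prop:henkin} it suffices to define the dependence atoms on arithmetic structures. If all dependencies in $\DD$ are downward closed, apply Lemma~\ref{lem:down} to one that is not parametric. Otherwise apply Lemmas~\ref{lem:glue} and~\ref{lem:const} to one that is not a pattern dependency, and then use Lemma~\ref{lem:dep}.
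\qed\end{proof}

We can now say exactly when first-order team logics accept negation at no cost in expressive power.

\begin{cor}\label{cor:safe}
For a set $\DD$ of domain independent dependencies, $\FO(\DD,\neg)\equiv\FO(\DD)$ holds iff all dependencies in $\DD$ are parametric or all are pattern dependencies.
\end{cor}
\begin{proof}
In case (i) of the theorem, both logics are equivalent to $\FO$. In the other cases $\FO(\DD,\neg)$ defines all $\Pi^1_1$ sets of numbers, whereas $\FO(\DD)\leq\Sigma^1_1$. Now use Fact~\ref{fact}(iii).
\qed\end{proof}

The two harmless cases cannot be merged. Constancy and the pattern atom mentioned before Proposition~\ref{prop:fo} each fall under case (i), but together they fall under case (ii).

\section{Inclusion logic and dependence logic revisited}

For inclusion atoms we need no arithmetic, and we can count the negations. The \emph{negation depth} of a formula is the maximal nesting of $\neg$ in it, where negations of first-order formulas are not counted. A sentence $\Phi(R)$ determines the team property $(M,X(\bar x))\models\Phi$. We consider only those $\Phi$ that are true when $R$ is empty.

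\begin{thm}\label{thm:inc}
Let $d\geq1$. Every $\Sigma^1_d$ team property is defined by a formula of $\FO(\subseteq,\neg)$ of negation depth at most $d$. On finite structures the converse holds as well. In particular, $\FO(\subseteq,\neg)\equiv\SO$, and on finite structures the sentences of negation depth at most $d$ capture $\Sigma^p_d$.
\end{thm}
\begin{proof}
One-element structures can be treated by a first-order case distinction, so we assume that there are at least two elements. A nonempty team satisfies $\exists z(z\neq y\wedge\bar xz\subseteq\bar xy)$ iff for each of its assignments it contains another with the same value of $\bar x$ and a different value of $y$. Hence $\dep(\bar x,y)$ is equivalent to
\[\neg\exists z(z\neq y\wedge\bar xz\subseteq\bar xy).\]
Dependence and inclusion atoms together define all $\Sigma^1_1$ team properties \cite{Galliani12}. This proves the case $d=1$.

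For the induction step, consider $\Phi(S_0)=\exists S_1\dots\exists S_m\neg\Psi(S_0,\dots,S_m)$ with $\Psi\in\Sigma^1_d$. We code relations by total teams, much as in \cite{EK26,KN11,Yang13}. Let $r_j$ be the arity of $S_j$, let $r=\max_jr_j$, and take fresh variables $\bar z=z_1\dots z_r$, $\bar u=u_0\dots u_m$ and $\bar v=v_0\dots v_m$. Say that a team $Y$ \emph{codes} $(S_0,\dots,S_m)$ if $Y(\bar z)=M^r$ and, for all $s\in Y$ and all $j$,
\[s(u_j)=s(v_j)\iff s(z_1\dots z_{r_j})\in S_j.\]
Being a code is a first-order property of $Y(\bar z\bar u\bar v)$, and the coded relations are first-order definable from it. By the induction hypothesis, some $\psi(\bar z\bar u\bar v)$ of depth at most $d$ says that the team is empty or codes a tuple satisfying $\Psi$. By the case $d=1$, some $\gamma(\bar x\bar z\bar u\bar v)$ of depth at most $1$ says that the team $Y$ is empty or codes a tuple with $S_0=Y(\bar x)$. We claim that $\Phi$ is defined by
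\[\forall\bar z\,\exists\bar u\,\exists\bar v\,(\gamma\wedge\neg\psi).\]
Starting from a nonempty $X$, the quantifiers can produce a code of $(X(\bar x),S_1,\dots,S_m)$ for any choice of $S_1,\dots,S_m$, and $\gamma$ admits only such codes. A subteam of a code either codes the same tuple or codes nothing. So a code satisfies $\neg\psi$ iff its tuple fails $\Psi$, which proves the claim.

For the converse, we show that for a fixed formula of depth $d\geq 1$, deciding $X\models\phi$ on finite structures is in $\Sigma^p_d$. Guess a witness as in Section 3 and check the leaves. If $d=1$, every negated leaf is of the form $\neg\psi$ with $\psi\in\FO(\subseteq)$. It can be checked in polynomial time, because the largest subteam satisfying $\psi$ can be computed in polynomial time \cite{GH13,HH22}. If $d>1$, the existence of a nonempty subteam satisfying $\psi$ is a $\Sigma^p_{d-1}$ question by induction. In both cases the procedure is in $\Sigma^p_d$. Finally, $\Sigma^1_d$ captures $\Sigma^p_d$ on finite structures \cite{Fagin74,Stockmeyer76}.

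The claims about sentences follow by applying the above to the team property ``$R$ is empty or $\Phi$'', with $R$ unary, and quantifying the free variable universally.
\qed\end{proof}

By Proposition~\ref{prop:henkin} and Theorem~\ref{thm:finitary}, we have $\FO(\dep(\cdot),\neg)\equiv\HL$. Inclusion logic is strictly weaker than dependence logic on sentences \cite{GH13}. We thus obtain the strict chain
\[\FO(\subseteq)<\FO(\dep(\cdot))<\FO(\dep(\cdot),\neg)<\FO(\subseteq,\neg)\equiv\SO.\]

On the lower side of the gap, the relevant complexity class is $\Theta^p_2=\mathrm{LOGSPACE}^{\mathrm{NP}}$. It consists of the problems solvable in polynomial time with one round, or equivalently any fixed number of rounds, of parallel queries to an NP oracle \cite{BH91,Wagner90}. Gottlob \cite{Gottlob97} proved that $\HL$ captures this class on ordered finite structures. We show that the order on the input can be replaced by a separate sort of numbers. For a finite relational structure $M$, let $M^\#$ be the disjoint union of $M$ and the linear order $(\{0,\dots,|M|\},\leq)$.

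\begin{thm}\label{thm:theta}
Let $\DD$ be a set of finitary dependencies that contains the dependence atoms. An isomorphism-closed class $K$ of finite relational structures is in $\Theta^p_2$ iff $K=\{M:M^\#\models\phi\}$ for some sentence $\phi\in\FO(\DD,\neg)$.
\end{thm}
\begin{proof}
We have $\FO(\DD,\neg)\equiv\HL$. A fixed $\HL$-sentence can be evaluated from the inside out, with one round of parallel NP queries for each second-order quantifier block. This gives one direction.

For the other, we use the standard method of counting positive oracle answers (see \cite{Gottlob97,Wagner90}), and maximise the count over all encodings. Let a polynomial-time machine with one round of NP queries decide $K$, given the encoding of $M$ under any ordering of its domain. Consider two properties of $M$ and a number $c$:
\begin{itemize}
\item $\mathsf{Acc}(c)$: for some encoding, there are $c$ queries that belong to the oracle and such that the machine accepts when exactly these are answered positively;
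\item $\mathsf{More}(c)$: for some encoding, more than $c$ queries belong to the oracle.
\end{itemize}
Then $M\in K$ iff $\mathsf{Acc}(c)\wedge\neg\mathsf{More}(c)$ holds for some $c$. Indeed, if $M\in K$, take the largest number of positive answers over all encodings. Conversely, $\neg\mathsf{More}(c)$ ensures that the accepting run given by $\mathsf{Acc}(c)$ uses the correct answers.

The number $c$ is polynomially bounded, so it can be coded by a tuple $\bar c$ of fixed length from the ordered part of $M^\#$. Both properties are isomorphism-invariant NP properties of $(M^\#,\bar c)$, and hence $\Sigma^1_1$ by Fagin's theorem \cite{Fagin74}. So $\exists\bar c(\mathsf{Acc}(\bar c)\wedge\neg\mathsf{More}(\bar c))$ is an $\HL$-sentence.
\qed\end{proof}

Dawar, Gottlob and Hella \cite{DGH98} gave evidence that NP quantifiers do not suffice to capture $\Theta^p_2$ on unordered structures, and left open whether other Lindstr\"om quantifiers do. Taking one quantifier for each sentence in Theorem~\ref{thm:theta} gives an effectively enumerated family that does. We do not know whether this has been observed before.

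\section{Concluding remarks and further directions}

We have seen that a condition on unions of chains decides whether a first-order team logic with intuitionistic negation stays within Henkin logic or leaves every level of the second-order hierarchy. For domain independent atoms, only three logics arise on arithmetic structures, and negation leaves the expressive power of sentences unchanged only when the logic is first-order.

Domain independence was used only in Section 4. We do not know whether the trichotomy holds without it. Example~\ref{ex:finite} shows that a classification up to equivalence on all structures must have more than three cases. It would be interesting to know which further logics occur on finite and on uncountable structures, and which atoms besides inclusion give second-order logic on all of them.

Finally, Yang \cite{Yang24} asks for axiomatizations of propositional and modal inclusion logic with full negation. This question has two versions, one for each of the clauses discussed in the introduction. For the subteam clause, the propositional logic is expressively complete, so a complete system will have to account for the dependence atoms that negation creates.

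\end{document}
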